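# When can subgroups be found from overlapping high-dimensional sources? A sharp criterion for finite mixtures of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Finite mixtures of regressions (FMR) are used to find patient subgroups from molecular and imaging measurements. Existing theory describes a favorable maximizer of a nonconcave likelihood, but does not say whether it can be found with the sample size of a sparse regression. We give a criterion that involves only the mixing proportions and dispersion parameters. Call them dominant if every set of subgroups with a common dispersion has a strict majority member. Under dominance, a polynomial-time procedure recovers all subgroups from order $s\log d$ subjects, where $s$ is the sparsity and $d$ the dimension. It needs no initial value and no model for the covariates, and the sources may be exactly collinear. Under further design conditions, it attains the rates of the Lasso with known memberships and identifies the important variables. Whenever dominance fails, there is an instance on which low-degree polynomial methods need nearly $s^2$ subjects. The results cover normal errors with a common variance. For bounded linear predictors, they also cover unequal variances and Poisson responses.

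**Key words and phrases:** Computational threshold; Data integration; Estimating functions; FMR; Heterogeneity.

## 1. Introduction

Patients with the same cancer often differ in how their measurements relate to an outcome. FMR describes this through latent subgroups, each with its own regression. Zhong et al. (2023) use it to integrate molecular and histopathological imaging data. In that setting both sources are high-dimensional, they overlap, and there is no reason to expect imaging features to be normally distributed.

Zhong et al. (2023) prove that their penalized likelihood has a consistent local maximizer, and search for it by EM with random starts. Nothing guarantees that the search reaches it. The same gap appears in Khalili and Chen (2007). It also appears in Städler et al. (2010), whose oracle inequalities concern the global optimum over bounded linear predictors. The basic question is therefore when the subgroups can actually be found.

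Guarantees for computable estimators are more restrictive. Yi and Caramanis (2015), Zhang et al. (2020), and Wang et al. (2023) analyze penalized EM with two subgroups, normal covariates, and an initial value near the truth. Global methods, such as those of Chaganty and Liang (2013), Li and Liang (2018), and arXiv:2612.50967, use sample sizes that grow polynomially with the dimension. For two equal subgroups with opposite coefficients, there is evidence that efficient methods need order $s^2$ subjects (Fan et al., 2018; Brennan and Bresler, 2020). The closest work is Arpino and Venkataramanan (2023). For two subgroups and independent normal covariates, they show that this barrier to detection is confined to the symmetric case. Damian et al. (2025) classify dense multi-index models, again under normal covariates.

In this article, we treat any fixed number of subgroups and arbitrary fixed covariates. We identify the proportions and dispersions for which the sample size of the Lasso is enough on every design. For example, with a common variance, the proportions $(0.6,0.3,0.1)$ are on the easy side. The proportions $(0.4,0.35,0.25)$ are on the hard side, although no two are equal.

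Several ingredients have precedents. Extracting the largest component by robust fitting appears in Lerman and Zhang (2014) and Zilber and Nadler (2023). Removing noise from an estimating function by deconvolution follows Stefanski (1989). Monotone estimating equations are used by Kakade et al. (2011) and Juditsky and Nemirovski (2019). The lower bound combines a hidden-direction design (Diakonikolas et al., 2017) with the low-degree method (Kunisky et al., 2022). The contribution here is the criterion, the estimating functions that make it sufficient for noisy mixtures, and its converse.

## 2. Methods

### 2.1 Integrated heterogeneity analysis

Subject $i=1,\dots,n$ has $p$ molecular measurements $X_i$ and $q$ imaging measurements $Z_i$. Put $W_i=(X_i,Z_i)$ and $d=p+q$. Write $|\cdot|$ for the Euclidean norm and $\|v\|_n^2=|v|^2/n$. The matrix $W$ with rows $W_i$ is fixed, and its columns are scaled so that $\|W_{\cdot j}\|_n\le1$. The responses are independent, with densities

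$$f(y;a_i)=\sum_{k=1}^K\mu_k\,g(y;t_{ik},\sigma_k),\qquad t_{ik}=X_i\alpha_k+Z_i\beta_k=W_i\gamma_k .\tag{2.1}$$

Here $K$ and $g$ are known, and the link function is absorbed into $g$. Let $\nu=(\mu,\sigma)$, $\theta=(\gamma,\nu)$, and $a_i=a_i(\theta)=(t_i,\nu)$. We use orthonormal coordinates for $\mu$ in the hyperplane $\sum_k\mu_k=1$. Expectation under $f(\cdot;a)$ is denoted by $E_a$.

Subgroups with the same $\sigma_k$ form a *class*. If $g$ has no dispersion parameter, there is one class.

**Definition.** The value $\nu$ is *dominant* if every nonempty set $\mathcal H$ of subgroups from one class satisfies

$$\max_{k\in\mathcal H}\mu_k>\frac12\sum_{k\in\mathcal H}\mu_k .\tag{2.2}$$

Equivalently, when a class is sorted in decreasing order of proportion, each proportion exceeds the sum of those after it.

Fix $B>0$, and let $\mathcal T$ be either $[-B,B]$ or $\mathbb R$. Let $\mathcal P$ be a compact set of dominant values, and $\mathcal N$ a compact convex neighborhood of $\mathcal P$ on which the proportions are positive. Both sets are invariant under relabeling. For $R\ge1$, define the convex set

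$$\Theta=\{\theta:\ \nu\in\mathcal N,\ \|\gamma_k\|_1\le R,\ \|W\gamma_k\|_n\le B,\ W_i\gamma_k\in\mathcal T\text{ for all }i,k\}.$$

The true parameter satisfies $\theta^0\in\Theta$ and $\nu^0\in\mathcal P$. For $0<\Delta\le1$, the subject-level parameters with separated components form the set

$$\mathcal A_\Delta=\{(t,\nu)\in\mathcal T^K\times\mathcal P:\ |t|\le1/\Delta,\ |t_k-t_l|+|\sigma_k-\sigma_l|\ge\Delta\text{ for }k\ne l\}.$$

We replace the likelihood score by bounded estimating functions that are Lipschitz in the parameter, uniformly in $y$. Two kinds are constructed in Appendix A, for any tolerance $\eta>0$.

A *global* function $\psi(y;t)$ is attached to a reference value $\nu^*\in\mathcal P$ and has a radius $r\in(0,\eta]$. For all $b,t\in\mathcal T^K$ and $|\nu-\nu^*|\le r$, it satisfies

$$\langle E_{(b,\nu)}\psi(y;t),\,b-t\rangle\ \ge\ |b-t|\,1(|t|\le1/\eta)-\eta(1+|b-t|^2).\tag{2.3}$$

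A *refining* function $\psi(y;a)$ has a radius $\delta>0$. For all $a,a'\in\mathcal T^K\times\mathcal N$ whose $\nu$-parts differ by at most $\delta$, it satisfies

$$\langle E_{a'}\psi(y;a),\,a'-a\rangle\ \ge\ \begin{cases}|a'-a|^2,& a'\in\mathcal A_\Delta\text{ and }|a'-a|\le\delta,\\ -\eta|a'-a|^2,&\text{otherwise.}\end{cases}\tag{2.4}$$

Put $\lambda_n=\{\log(nd)/n\}^{1/2}$. The procedure has two stages, both using the iteration in Section 2.3.

*Stage 1.* Take finitely many reference values whose $r$-balls cover $\mathcal P$. At each, hold $\nu$ fixed and estimate $\gamma$ with the global function and no penalty. Let $\tilde\theta$ be the fit with the largest quadratic score $n^{-1}\sum_i\{2f(y_i;a_i)-\int f^2(\cdot;a_i)\}$.

*Stage 2.* Estimate $\theta$ with the refining function and the penalty $\lambda\|\gamma\|_1$, where $\lambda=C_0\lambda_n$. Restrict the search to those $\theta\in\Theta$ with $n^{-1}\sum_i|a_i(\theta)-a_i(\tilde\theta)|\le\epsilon$. Call the result $\hat\theta$.

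The constants $\eta$, $\epsilon$, and $C_0$ are specified in the proofs.

**Rationale.** Inequality (2.3) says that the estimating function points toward the truth for each subject separately. It can therefore be summed over any design, whatever the overlap.

Dominance is what makes such a function possible. Deconvolution isolates a class and removes its noise. Within that class, the expected sign of the residual points toward the largest subgroup, because that subgroup outvotes the rest. Once its contribution is subtracted, the next subgroup outvotes those remaining.

### 2.2 Statistical properties

Assume the following conditions.

**(C1)** The density $g$ is bounded, and is Lipschitz in $(t,\sigma)$ uniformly in $y$. The map $(t,\sigma)\mapsto g(\cdot;t,\sigma)\in L^1$ has a bounded continuous derivative. A finite mixture determines its mixing measure. When the pairs $(t_k,\sigma_k)$ are distinct, the partial derivatives of $f(\cdot;a)$ in $a$ are linearly independent.

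**(C2)** Let $\sigma_{(1)},\dots,\sigma_{(m)}$ be the distinct dispersions of a value in $\mathcal P$. Let $\Psi_1,\dots,\Psi_m$ be $C^1$ functions with compactly supported derivatives. For every $\eta>0$ there is a bounded $\psi$ such that, for each $j$, the function $t\mapsto\int\psi\, g(\cdot;t,\sigma_{(j)})$ and its derivative are within $\eta$ of $\Psi_j$ and $\Psi_j'$, uniformly on $\mathcal T$.

**(C3)** The set $I=\{i:a_i(\theta^0)\in\mathcal A_\Delta\}$ has at least $\Delta n$ members.

Conditions (C1) and (C2) do not involve the covariates. Appendix A verifies them for three families:

- normal errors with a common variance and $\mathcal T=\mathbb R$;
- normal errors with arbitrary variances and bounded $\mathcal T$;
- Poisson responses with the log link and bounded $\mathcal T$.

Condition (C3) makes the proportions identifiable. The constant $\Delta$ may be arbitrarily small.

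Below, constants depend only on $g,K,B,\Delta,\mathcal P,\mathcal N$, and, in Theorem 1, on $\epsilon$. They do not depend on $n,d,R$, or $W$. Errors are measured after a suitable relabeling of the true subgroups.

**Theorem 1.** Assume (C1)–(C3). For every $\epsilon>0$, there are constants $\eta,c,C>0$ such that, if $R\lambda_n\le c$, then with probability at least $1-C/(nd)$,

$$\frac1n\sum_{i=1}^n|a_i(\tilde\theta)-a_i(\theta^0)|\le\epsilon .$$

If $\nu^0$ is known and used as the only reference value, (C3) is unnecessary.

The proof is in Appendix A. Let $s$ be $2K$ plus the number of nonzero entries of $\gamma^0$. When the $|\gamma_k^0|$ are bounded, $R$ can be taken of order $\sqrt s$. Then order $s\log(nd)$ subjects suffice to recover all regression functions, proportions, and dispersions. No eigenvalue condition is involved.

For rates, write $\|\theta-\theta^0\|_W^2=n^{-1}\sum_i|a_i(\theta)-a_i(\theta^0)|^2$, and consider two more conditions.

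**(C4)** One of the following holds.

(i) $\mathcal A_\Delta=\mathcal T^K\times\mathcal P$. For small $\Delta$, this means that $\mathcal T$ is bounded and the dispersions are distinct.

(ii) For all $u\in\mathbb R^d$ and all $J\subseteq I$ with $|I\setminus J|\le\Delta n/2$,

$$n^{-1}\sum_{i\in J}(W_iu)^2\ge\Delta\|Wu\|_n^2-\Delta^{-1}\lambda_n^2\|u\|_1^2 .$$

**(C5)** For all $u\in\mathbb R^d$, $\|Wu\|_n^2\ge\Delta|u|^2-\Delta^{-1}\lambda_n^2\|u\|_1^2$.

Case (i) places no restriction on the design. Case (ii) asks that the separated subjects carry a stable share of every linear combination, and it permits collinear sources. Condition (C5) is the usual restricted eigenvalue condition.

**Theorem 2.** Assume (C1)–(C4). There are constants $c,C>0$ such that, if $R\lambda_n\le c$, the following hold with probability at least $1-C/(nd)$.

(a) $\|\hat\theta-\theta^0\|_W^2\le CR\{\log(nd)/n\}^{1/2}$.

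(b) Under (C5), $\|\hat\theta-\theta^0\|_W^2+|\hat\theta-\theta^0|^2\le Cs\log(nd)/n$.

(c) Under (C5), suppose that the smallest nonzero $|\gamma^0_{kj}|$ is $b_0>2(Cs)^{1/2}\lambda_n$. Then thresholding $\hat\gamma$ at $b_0/2$ recovers the important variables of every subgroup.

The proof is in Appendix A. These are the slow and fast rates of the Lasso with known memberships (Bühlmann and van de Geer, 2011).

We now turn to the converse. Suppose that (2.2) fails for a set $\mathcal H$. Its proportions are then the side lengths of a closed, possibly flat, polygon. Hence there are unit vectors $u_k\in\mathbb R^2$ with $\sum_{k\in\mathcal H}\mu_ku_k=0$.

Let $p=q=s_0^3$ with $s_0\to\infty$. Draw $s_0$ variables uniformly from each source, and let $v_1,v_2\in\mathbb R^d$ be the two indicator vectors divided by $\sqrt{s_0}$. Given these, generate independent subjects as follows.

- The pair $\xi_i=(W_iv_1,W_iv_2)$ is standard normal if $\mathcal T=\mathbb R$. Otherwise it is uniform on the circle of radius $\sqrt2$.
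- The component of $W_i$ orthogonal to $v_1,v_2$ is independent of $\xi_i$ and standard normal.
- The response follows (2.1), with $\gamma_k=B(u_{k1}v_1+u_{k2}v_2)/\sqrt2$ for $k\in\mathcal H$ and $\gamma_k=0$ otherwise.

Call the resulting law $\mathbb P$. Under $\mathbb Q$, the responses have the same marginal law, and $W$ is an independent standard normal matrix.

**Theorem 3.** Assume (C1), and let $\nu$ not be dominant.

(a) For small $\eta$, no bounded function satisfies (2.3) at $\nu$.

(b) Let $0<\kappa<1$ and $n=o(s_0^{2-2\kappa})$. Let $F$ be a polynomial of degree at most $s_0^\kappa/2$ in the entries of $W$, whose coefficients are square-integrable functions of the responses. Uniformly in $F$,

$$|E_{\mathbb P}F-E_{\mathbb Q}F|\le o(1)\,(\operatorname{Var}_{\mathbb Q}F)^{1/2}.$$

(c) Suppose that an estimator with values in $\Theta$ has the guarantee of Theorem 1 at $\nu$, for all small $\epsilon$ and $\Delta$. With polynomial extra computation, it gives a test of $\mathbb P$ against $\mathbb Q$ whose errors vanish whenever $s_0\lambda_n^2\to0$.

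The proof is in Appendix A. An extension of Theorem 1 to any nondominant value would thus solve, from nearly $s_0$ subjects, a problem on which low-degree tests need nearly $s_0^2$. This is standard evidence of computational hardness. It is not a lower bound against all polynomial-time algorithms.

### 2.3 Computation

Let $\mathcal C$ be the convex search set of the current stage, and let $V_i=\partial a_i/\partial\theta$. Put

$$U(\theta)=n^{-1}\sum_iV_i^\top\psi(y_i;a_i(\theta)).$$

A global function, and the vector $\operatorname{sgn}(\gamma)$, are padded with zeros in the $\nu$-coordinates. From any point of $\mathcal C$, iterate

$$\theta^{(\ell+1)}=\Pi_{\mathcal C}\Big[\theta^{(\ell)}+\frac1{nd}\big\{U(\theta^{(\ell)})-\lambda\operatorname{sgn}(\gamma^{(\ell)})\big\}\Big].$$

Return the average of the first $T=n^3d$ iterates. The Euclidean projection $\Pi_{\mathcal C}$ is a second-order cone program. The estimating functions are fixed in advance and do not depend on $n$, $d$, or $W$. The running time is therefore polynomial in $n$ and $d$, with an exponent that does not depend on $K$.

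The analysis uses the argument of Zinkevich (2003). When $R\lambda_n\le1$, the squared diameter of $\mathcal C$ is $O(n)$, and the squared length of the vector in braces is $O(d)$. Expanding $|\theta^{(\ell+1)}-\theta^*|^2$ and summing gives, for every $\theta^*\in\mathcal C$,

$$\frac1T\sum_{\ell=1}^T\Big\{\langle U(\theta^{(\ell)}),\theta^*-\theta^{(\ell)}\rangle+\lambda\big(\|\gamma^{(\ell)}\|_1-\|\gamma^*\|_1\big)\Big\}\le \frac Cn,\tag{2.5}$$

where $C$ depends on the bound for $\psi$ and on $C_0$.

## 3. Examples

**Two subgroups.** Dominance fails only if $\mu_1=\mu_2$ and $\sigma_1=\sigma_2$. The simulations of Zhong et al. (2023) use a common variance with proportions $(0.5,0.5)$, $(0.4,0.6)$, and $(0.1,0.9)$. The last two are dominant. With normal errors and a common variance, the third central moment of the response is $\mu_1\mu_2(\mu_2-\mu_1)(t_1-t_2)^3$. It is strictly monotone in the subgroup contrast exactly when the proportions differ.

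**A common variance.** For decreasing proportions, put $x_j=\mu_j-\sum_{k>j}\mu_k$. This change of variables has determinant one, and $\sum_j\mu_j=\sum_j2^{j-1}x_j$. The dominant values therefore occupy the fraction $K!\,2^{-K(K-1)/2}$ of the simplex. This fraction is $1$, $3/4$, and $3/8$ for $K=2,3,4$. From three subgroups onward, the proportions that admit hard instances have positive volume.

**Unequal variances.** Boundedness of $\mathcal T$ cannot simply be dropped in this case. Take standard normal covariates, $\gamma_1=\mu_2v$, and $\gamma_2=-\mu_1v$, with $\mu_2^2|v|^2+\sigma_1^2=\mu_1^2|v|^2+\sigma_2^2$. Then $E(W_i\mid y_i)=0$, and the proof of Theorem 3(a) rules out (2.3).

## 4. Discussion

The results separate two difficulties in integrated heterogeneity analysis. Overlap between the sources affects the rate and the attribution of effects to individual variables, as it does in one linear regression. Whether the subgroups can be found on every design is governed by (2.2).

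There are limitations. The constants come from approximation and compactness arguments, and may be very large. We report no numerical study and make no claim of practical efficiency. The number of subgroups is fixed and known, and binary responses do not satisfy (C2). Finally, for nondominant values, Theorem 3 leaves open whether some designs require much more than $s^2$ subjects.

## References

Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Chaganty, A. T. and Liang, P. (2013). Spectral experts for estimating mixtures of linear regressions. *ICML*.

Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

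Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Fan, J., Liu, H., Wang, Z., and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proceedings of the American Mathematical Society* **12**, 981–983.

Juditsky, A. and Nemirovski, A. (2019). Signal recovery by stochastic optimization. *Automation and Remote Control* **80**, 1878–1893.

Kakade, S., Kalai, A. T., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

Khalili, A. and Chen, J. (2007). Variable selection in finite mixture of regression models. *Journal of the American Statistical Association* **102**, 1025–1038.

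Kunisky, D., Wein, A. S., and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

*Learning mixtures of linear regressions in polynomial time*. Preprint, arXiv:2612.50967.

Lerman, G. and Zhang, T. (2014). $\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers. *Constructive Approximation* **40**, 329–385.

Li, Y. and Liang, Y. (2018). Learning mixtures of linear regressions with nearly optimal complexity. arXiv:1802.07895.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.

Städler, N., Bühlmann, P., and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *Test* **19**, 209–256.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics, Theory and Methods* **18**, 4335–4358.

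Wang, N., Zhang, X., and Mai, Q. (2023). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405.

Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: a unified framework and statistical guarantees. arXiv:1511.08551.

Zhang, L., Ma, R., Cai, T. T., and Li, H. (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.

Zhong, T., Zhang, Q., Huang, J., Wu, M., and Ma, S. (2023). Heterogeneity analysis via integrating multi-sources high-dimensional data with applications to cancer studies. *Statistica Sinica*, doi:10.5705/ss.202021.0002.

Zilber, P. and Nadler, B. (2023). Imbalanced mixed linear regression. *NeurIPS*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A

### Construction of the estimating functions

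Fix $\nu$, and write $k\sim l$ if $\sigma_k=\sigma_l$. Call $M:\mathbb R^K\to\mathbb R^K$ *admissible* if

$$M_j(b)=\sum_k\mu_k\Psi_{jk}(b_k),$$

where the $\Psi_{jk}$ are $C^1$ with compactly supported derivatives, and $\Psi_{jk}=\Psi_{jl}$ for $k\sim l$.

For $\nu\in\mathcal P$, (C2) says that an admissible map and its Jacobian can be approximated uniformly on $\mathcal T^K$ by $b\mapsto E_{(b,\nu)}\psi(y)$, with $\psi$ bounded. By (C1), every such mean map $a\mapsto E_a\psi$ is bounded, Lipschitz, and $C^1$.

**Lemma 1.** Let $\nu$ be dominant, $t\in\mathbb R^K$, and $\eta>0$. There is an admissible $M$ such that, for all $b\in\mathbb R^K$,

$$\langle M(b),b-t\rangle\ge|b-t|-\eta(1+|b-t|^2).$$

*Proof.* Order the subgroups so that $\mu_1\ge\dots\ge\mu_K$. By dominance,

$$\varrho=\min_j\Big(\mu_j-\sum_{k>j,\,k\sim j}\mu_k\Big)>0 .$$

Let $S_j$ be a nondecreasing $C^1$ function equal to $\operatorname{sgn}(x-t_j)$ for $|x-t_j|\ge\delta_j$. Define

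$$M_j(b)=\Lambda_j\Big\{\sum_{k\sim j}\mu_kS_j(b_k)-\sum_{k<j,\,k\sim j}\mu_kS_j(t_k)\Big\}.$$

This map is admissible, since the constant can be absorbed into the $\Psi_{jk}$. The positive numbers $\Lambda_j$ and $\delta_j$ remain to be chosen.

Let $\mathcal E_j=\{b:b_k=t_k\text{ for all }k<j\}$. On $\mathcal E_j$ the terms with $k<j$ cancel, so

$$(b_j-t_j)M_j(b)\ge\begin{cases}\Lambda_j\varrho|b_j-t_j|,&|b_j-t_j|\ge\delta_j,\\-\Lambda_j\delta_j,&|b_j-t_j|<\delta_j.\end{cases}\tag{A.1}$$

Put

$$H_j(b)=\eta(1+|b-t|^2)-|b-t|+\sum_{l\ge j}(b_l-t_l)M_l(b).$$

We choose the constants for $j=K,\dots,1$ so that $H_j>0$ on $\mathcal E_j$. The induction starts from $\mathcal E_{K+1}=\{t\}$, where $H_{K+1}=\eta$.

Suppose that $H_{j+1}>0$ on $\mathcal E_{j+1}$. This function is continuous. It tends to infinity with $|b|$, because the $M_l$ are bounded. Hence there are $r,c,C>0$ such that $H_{j+1}\ge-C$ everywhere, and $H_{j+1}\ge c$ on $\mathcal E_j\cap\{|b_j-t_j|\le r\}$.

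Choose $\Lambda_j>C/(\varrho r)$, and then $\delta_j<\min(r,c/\Lambda_j)$. By (A.1), $H_j>0$ on $\mathcal E_j$. The case $j=1$ is the assertion. ∎

**Lemma 2.** Assume (C1) and (C2), and let $0<\eta\le1$.

(a) A global function exists at every $\nu^*\in\mathcal P$.

(b) A refining function exists. Under (C4)(i), it can be chosen so that the first bound in (2.4) holds without the restriction $|a'-a|\le\delta$.

*Proof.* (a) Fix $t^*\in\mathcal T^K$. Apply Lemma 1 with tolerance $\eta/4$, and choose a bounded $\psi^*$ whose mean map at $\nu^*$ is uniformly within $\eta/4$ of $M$. Then

$$\langle E_{(b,\nu)}\psi^*,b-t\rangle\ge|b-t|-\tfrac\eta2(1+|b-t|^2)$$

holds for all $b\in\mathcal T^K$ at $(t,\nu)=(t^*,\nu^*)$. Moving $t$ and $\nu$ by at most $r$ changes each side by $O\{r(1+|b-t|)\}$. For small $r$, the inequality therefore persists with $\eta$ in place of $\eta/2$.

Cover $\mathcal T^K\cap\{|t|\le1/\eta\}$ by finitely many such open neighborhoods, with functions $\psi_j^*$. Take nonnegative Lipschitz functions $\chi_j$ supported in them, whose sum is at most one and equals one on the covered set. Then $\psi(y;t)=\sum_j\chi_j(t)\psi_j^*(y)$ satisfies (2.3), with the smallest of the radii.

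(b) Fix $a^*=(t^*,\nu^*)\in\mathcal A_\Delta$. Let $S$ be odd, nondecreasing, $C^1$, and constant on $[\Delta/2,\infty)$, with $S'(0)=1$ and $|S|\le w$. Using the proportions and classes of $\nu^*$, put

$$M_j(b)=4\mu_j^{-1}\sum_{k\sim j}\mu_kS(b_k-t_j^*).$$

Within a class, the $t_k^*$ are at least $\Delta$ apart. Thus $M_j(b)-M_j(t^*)=4S(b_j-t_j^*)$ when $|b-t^*|\le\Delta/2$. For all other $b$, we have $|M(b)-M(t^*)|\le Cw|b-t^*|$. Hence $\nabla M(t^*)=4\,\mathrm{Id}$ and, for small $w$,

$$\langle M(b)-M(t^*),b-t^*\rangle\ge-\tfrac\eta4|b-t^*|^2 .$$

Under (C4)(i), the classes are singletons and $\mathcal T$ is bounded. In that case take instead an admissible $M$ equal to $4b$ on $\mathcal T^K$. The left side is then $4|b-t^*|^2$.

Choose a bounded $\psi^{(1)}$ whose mean map at $\nu^*$ has Jacobian within $\eta/4$ of $\nabla M$ on $\mathcal T^K$, in operator norm. By the linear independence in (C1), there is a bounded $\psi^{(2)}$ whose mean map has Jacobian $(0,\mathrm{Id})$ with respect to $(t,\nu)$ at $a^*$. Set $\psi^*=(\psi^{(1)},\Lambda\psi^{(2)})$ and $m(a)=E_a\psi^*$.

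The matrix $\nabla m(a^*)$ is block triangular, and its first diagonal block has symmetric part at least $3\,\mathrm{Id}$. For large $\Lambda$, its whole symmetric part is at least $2\,\mathrm{Id}$. By continuity, there is $r_0>0$ such that

$$\langle m(a')-m(a),a'-a\rangle\ge|a'-a|^2\tag{A.2}$$

whenever $a$ and $a'$ are within $r_0$ of $a^*$.

Now let $r\le r_0/2$ and $|a-a^*|\le r$. Suppose that $a'=(b,\nu')$ satisfies $|a'-a^*|>r_0$ and $|\nu'-\nu^*|\le2r$. Then $|a'-a|\ge r_0/2$.

Replacing $a$ by $a^*$ and $a'$ by $(b,\nu^*)$ changes each side of (A.2) by $O(r|a'-a|)$. After this replacement, the left side is at least $-\eta|b-t^*|^2/2$. Under (C4)(i), it is at least $3|b-t^*|^2$. For small $r$, the original left side is therefore at least $-\eta|a'-a|^2$, and at least $|a'-a|^2$ under (C4)(i).

Cover the compact set $\mathcal A_\Delta$ by finitely many of these open $r$-balls. Take nonnegative Lipschitz functions $\chi_j$ supported in them, whose sum is at most one and equals one within distance $\delta$ of $\mathcal A_\Delta$. Choose $\delta$ smaller than every radius. Then

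$$\psi(y;a)=\sum_j\chi_j(a)\{\psi_j^*(y)-E_a\psi_j^*\}$$

has the required properties. ∎

### A uniform bound for the noise

Write $h=\theta-\theta^0$ and $h_i=a_i(\theta)-a_i(\theta^0)$. The scaling of the columns gives $\|h\|_W\le\|h\|_1$.

**Lemma 3.** Let the responses be independent, and let $R\lambda_n\le1$. Each statement below holds simultaneously for all $\theta\in\Theta$, with probability at least $1-C/(nd)$.

(a) If the functions $F_i(y,a)$ have a common Lipschitz constant in $a$ and vanish at $a_i(\theta^0)$, then

$$\Big|n^{-1}\sum_i\{F_i(y_i,a_i(\theta))-EF_i(y_i,a_i(\theta))\}\Big|\le C\lambda_n(\|h\|_1+1/n).$$

(b) For a bounded Lipschitz estimating function and $\eta>0$,

$$|\langle U(\theta)-EU(\theta),h\rangle|\le C_\eta\lambda_n(\|h\|_1+1/n)+\eta\|h\|_W^2 .$$

*Proof.* (a) Let $Z_r$ be the supremum of the left side over $\|h\|_1\le r$. The contraction inequality of Maurer (2016) states that, for $L$-Lipschitz functions $\phi_i$ and independent random signs,

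$$E\sup_h\sum_i\varepsilon_i\phi_i(h_i)\le\sqrt2L\,E\sup_h\sum_{i,k}\varepsilon_{ik}h_{ik}.$$

Together with symmetrization and the sub-Gaussian maximal inequality, it gives $EZ_r\le Cr\lambda_n$.

We also use Massart's inequality (Bühlmann and van de Geer, 2011, Theorem 14.2). If the centered summands are bounded by numbers $c_{i,h}$ with $\sup_h n^{-1}\sum_ic_{i,h}^2\le v^2$, then

$$P(Z_r\ge EZ_r+vx)\le e^{-nx^2/8}.$$

Here $c_{i,h}=C|h_i|$, so we may take $v=Cr$. Thus $Z_r\le Cr\lambda_n$ outside an event of probability $(nd)^{-2}$. A union bound over the $O(\log n)$ radii $r=2^j/n$ needed to cover $\Theta$ proves (a).

(b) Let $\bar h_i$ be the projection of $h_i$ onto the ball of radius $\rho$. Part (a) applies to $\langle\psi(y_i;a_i),\bar h_i\rangle$. Since $|h_i-\bar h_i|\le|h_i|^2/\rho$, the remainder is at most $2\|\psi\|_\infty\|h\|_W^2/\rho$. Take $\rho=2\|\psi\|_\infty/\eta$. ∎

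### Proof of Theorem 1

Put

$$L(\theta)=\frac1n\sum_i|h_i|,\qquad D(\theta)=\frac1n\sum_i\int\{f(\cdot;a_i(\theta))-f(\cdot;a_i(\theta^0))\}^2 .$$

In this proof, $C$ does not depend on $\eta$. On $\Theta$ we have $\|h\|_W\le C$ and $\|h\|_1\le CR$. We work on the events of Lemma 3 for the finitely many functions used in Stage 1.

*One fit is accurate.* Consider a reference value whose ball contains $\nu^0$. For $\theta\in\Theta$, the fraction of subjects with $|t_i|>1/\eta$ is at most $KB^2\eta^2$. By the Cauchy–Schwarz inequality, they contribute at most $C\eta$ to $L(\theta)$. Summing (2.3) and applying Lemma 3(b) gives, throughout this run,

$$\langle U(\theta),\theta^0-\theta\rangle\ge L(\theta)-C\eta-C_\eta R\lambda_n .$$

Apply (2.5) with $\lambda=0$, comparing with the point formed by $\gamma^0$ and the reference value. Since $L$ is convex, the averaged iterate satisfies $L\le C\eta+C_\eta R\lambda_n$. This proves the assertion for known $\nu^0$.

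*The selected fit has accurate densities.* Condition (C1) gives $D\le CL$. The quadratic score at $\theta$ minus that at $\theta^0$ has expectation $-D(\theta)$. By Lemma 3(a), it differs from this expectation by at most $CR\lambda_n$. Therefore

$$D(\tilde\theta)\le C\eta+C_\eta R\lambda_n .\tag{A.3}$$

*Accurate densities give accurate parameters.* We show that there is $\eta_0>0$ such that $D(\theta)\le\eta_0$ implies $L(\theta)\le\epsilon$ after relabeling.

Choose $B'$ so large that the subjects with $|t_i|>B'$ or $|t_i^0|>B'$ number at most $\Delta n/2$, and contribute at most $\epsilon/3$ to $L$ under every relabeling. This is possible by the Markov and Cauchy–Schwarz inequalities. The parameters of the remaining subjects lie in a compact set.

By (C3), one remaining subject belongs to $I$ and has squared density error at most $2\eta_0/\Delta$. Its true mixing measure has $K$ distinct atoms. By identifiability and compactness, there is a relabeling for which $|\nu-\nu^0|$ tends to zero uniformly as $\eta_0\to0$. Fix that relabeling.

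For dominant $\nu$, the map $t\mapsto f(\cdot;(t,\nu))$ is injective. Indeed, the density determines the total proportion of each class at each location. Two different subsets of a class cannot have the same total, because their symmetric difference would violate (2.2).

Compactness now gives $\omega>0$ with the following property. If $|\nu-\nu^0|\le\omega$ and a remaining subject has squared density error at most $\omega$, then $|h_i|\le\epsilon/3$. The other remaining subjects form a fraction at most $\eta_0/\omega$. For small $\eta_0$ they contribute at most $\epsilon/3$, and the claim follows.

Finally, choose $\eta$, and then $c$, so that the right side of (A.3) is at most $\eta_0$. ∎

### Proof of Theorem 2

Use the refining function with $\eta=\Delta/8$, and let $\delta$ be its radius. Run Stage 1 to accuracy $\epsilon=\delta\Delta/4$. By Theorem 1, the relabeled $\theta^0$ belongs to the search set $\mathcal C$ of Stage 2. Take $c$ small enough that $\lambda_n\|h\|_1\le1$ on $\Theta$.

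Every $\theta\in\mathcal C$ has $L(\theta)\le2\epsilon$. Hence $|\nu-\nu^0|\le\delta$, and the set $J=\{i\in I:|h_i|\le\delta\}$ satisfies $|I\setminus J|\le\Delta n/2$. In particular, $|J|\ge\Delta n/2$. Under (C4)(ii), inequality (2.4) gives

$$\langle EU(\theta),-h\rangle\ge\frac1n\sum_{i\in J}|h_i|^2-\frac\Delta8\|h\|_W^2\ge\frac{3\Delta}8\|h\|_W^2-\Delta^{-1}\lambda_n\|h\|_1 .$$

Under (C4)(i), Lemma 2(b) gives the stronger lower bound $\|h\|_W^2$.

Lemma 3(b) is uniform over $\Theta$, so the dependence of $\mathcal C$ on the data causes no difficulty. For a large enough $C_0\ge1$, each term in braces in (2.5), with $\theta^*=\theta^0$, is at least

$$\frac\Delta4\|h\|_W^2-\frac\lambda2\|h\|_1+\lambda(\|\gamma\|_1-\|\gamma^0\|_1)-\frac Cn .\tag{A.4}$$

This is at least $\Delta\|h\|_W^2/4-CR\lambda_n$. Averaging and convexity prove (a).

For (b), let $\mathcal S$ consist of the support of $\gamma^0$ and the coordinates of $\nu$. Then

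$$\|\gamma\|_1-\|\gamma^0\|_1\ge\|h\|_1-2\|h_{\mathcal S}\|_1\ge\|h\|_1-2\sqrt s\,|h|.$$

Condition (C5) gives $\Delta\|h\|_W^2/8\ge\Delta^2|h|^2/8-\lambda\|h\|_1/2$. Thus (A.4) is at least

$$\frac\Delta8\|h\|_W^2+\frac{\Delta^2}8|h|^2-2\lambda\sqrt s\,|h|-\frac Cn\ \ge\ \frac\Delta8\|h\|_W^2+\frac{\Delta^2}{16}|h|^2-Cs\lambda_n^2 .$$

Averaging and convexity prove (b). Under the assumption of (c), every coordinate error is smaller than $b_0/2$, which proves (c). ∎

### Proof of Theorem 3

We first show that $E(\xi_i\mid y_i)=0$. Let $\chi$ be bounded. Subgroups outside $\mathcal H$ contribute nothing to $E\{\xi_i\chi(y_i)\}$, because $E\xi_i=0$. Those in $\mathcal H$ share a dispersion. Their conditional means of $\chi(y_i)$ are therefore $\Psi(\langle u_k,\xi_i\rangle)$ for a single function $\Psi$. By rotation invariance, $E\{\xi_i\Psi(\langle u_k,\xi_i\rangle)\}=c_\Psi u_k$. Hence

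$$E\{\xi_i\chi(y_i)\}=c_\Psi\sum_{k\in\mathcal H}\mu_ku_k=0 .\tag{A.5}$$

(a) The vector $b$ of true linear predictors is linear in $\xi_i$. Average (2.3) over this $b$, with $t=0$. By (A.5), we obtain $0\ge E|b|-\eta(1+E|b|^2)$. This is false for small $\eta$.

(b) Put $D_0=s_0^\kappa/2$. Let $\phi_j$ be the orthonormal Hermite polynomials, and $\Phi_\alpha(W)$ their products. Expand $F$ in this basis, with coefficients depending on $y=(y_1,\dots,y_n)$. The law of $y$ is the same under $\mathbb P$ and $\mathbb Q$. The Cauchy–Schwarz inequality therefore gives

$$|E_{\mathbb P}F-E_{\mathbb Q}F|^2\le(A-1)\operatorname{Var}_{\mathbb Q}F,\qquad A=\sum_{|\alpha|\le D_0}E\{E_{\mathbb P}(\Phi_\alpha\mid y)\}^2,$$

where $|\alpha|$ is the total degree.

The responses are independent of $v=(v_1,v_2)$. Write each square using an independent copy $\tilde v$, and put $o_j=\langle v_j,\tilde v_j\rangle$. For one subject and given $v$, conditional expectation of polynomials given $y_i$ is represented in the Gaussian inner product by the formal series

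$$\sum_{j,k}E\{\phi_j(\xi_{i1})\phi_k(\xi_{i2})\mid y_i\}\,\phi_j(W_iv_1)\phi_k(W_iv_2).$$

Vectors from different sources are orthogonal. Thus $A$ is the expectation over $(v,\tilde v)$ of the part of total degree at most $D_0$ of

$$\Big(\sum_{j,k}c_{jk}o_1^jo_2^k\Big)^n,\qquad c_{jk}=E\big[E\{\phi_j(\xi_{i1})\phi_k(\xi_{i2})\mid y_i\}\big]^2 .$$

We have $c_{00}=1$, and $c_{10}=c_{01}=0$ by (A.5). Also $c_{jk}\le e$ for all $j,k$. For normal $\xi_i$, this follows from Jensen's inequality. On the circle, it follows from the bound $|\phi_j(x)|\le e^{x^2/4}$ of Indritz (1961).

Let $G(x)$ be the truncation at degree $D_0$ of $(1+e\sum_{l\ge2}x^l)^n$. Let $N$ be the number of variables shared by $v$ and $\tilde v$. Then $o_1+o_2=N/s_0\le2$, and $A\le E\,G(N/s_0)$.

Put $z=s_0^{\kappa-1}$. For large $s_0$, we have $G(z)\le\exp(2enz^2)\to1$. Since $G$ has nonnegative coefficients, $G(x)\le G(z)\max(1,x/z)^{D_0}$. Moreover,

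$$P(N\ge j)\le\binom{2s_0}{j}(s_0/p)^j\le(2/s_0)^j .$$

Consequently,

$$A\le G(z)\{1+(2/s_0)^{s_0^\kappa}(2s_0)^{D_0}\}=G(z)\{1+(8/s_0)^{D_0}\}\to1 .$$

(c) Append $n$ simulated subjects whose original covariates are zero. Add one covariate that equals one for them and zero for the original subjects, with coefficient $kB/K$ in subgroup $k$. Their responses can be simulated because $\nu$ is known.

Under $\mathbb P$, with probability tending to one, the enlarged data satisfy the column scaling, the constraints of $\Theta$ with $R=O(\sqrt{s_0})$, and (C3) for a small fixed $\Delta$. Run the estimator on these data.

The mixing measure of an original subject varies with $\xi_i$. By (C1), there is a bounded $\chi$ with $E\chi(y_i)=0$ such that $m(t)=E_{(t,\nu)}\chi$ satisfies $\tau=\operatorname{Var}\{m(t_i^0)\}>0$. Compute $n^{-1}\sum_i\chi(y_i)m(\hat t_i)$ over the original subjects, and take its maximum over relabelings.

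Under $\mathbb P$, this statistic is at least $\tau-C\epsilon-o_P(1)$, since $m$ is Lipschitz. Under $\mathbb Q$, the responses are independent of $W$. Lemma 3(a), centered at $\gamma=0$, and the law of large numbers show that the statistic is $o_P(1)$ uniformly over $\Theta$. For small $\epsilon$, comparison with $\tau/2$ gives the test. ∎

### Verification of Conditions (C1) and (C2)

The boundedness and smoothness requirements are immediate for the three families, with normal variances in a compact subset of $(0,\infty)$.

*Normal errors.* Let $\sigma_{(1)}<\dots<\sigma_{(m)}$, and let $L_1,\dots,L_m$ be compactly supported distributions. Suppose that their Fourier transforms satisfy

$$\sum_je^{-\sigma_{(j)}^2\omega^2/2}\,\hat L_j(\omega)=0\qquad\text{for all real }\omega.\tag{A.6}$$

Each $\hat L_j$ grows at most polynomially, so $\hat L_1$ has Gaussian decay. Hence $L_1$ is a real analytic function with compact support, and is zero. Repeating the argument shows that every $L_j$ is zero.

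Apply this to point masses and their first two derivatives, using $\partial_\sigma g=\sigma\,\partial_t^2g$. This gives the identifiability and linear independence in (C1).

Now let $\mathcal T$ be bounded. If (C2) failed, the Hahn–Banach theorem would give continuous functionals $L_j$ on $C^1(\mathcal T)$, not all zero, that jointly annihilate the means of all bounded functions. Taking $\cos\omega y$ and $\sin\omega y$ gives (A.6), a contradiction.

For $\mathcal T=\mathbb R$ and one variance, take a Schwartz kernel $k$ with integral one and compactly supported Fourier transform. Put $k_w(x)=k(x/w)/w$. As $w\to0$, the function $\Psi*k_w$ and its derivative converge uniformly to $\Psi$ and $\Psi'$.

Dividing the Fourier transform of $k_w$ by that of the normal density gives another Schwartz kernel $\tilde k_w$. The bounded function $\psi=\Psi*\tilde k_w$ has mean $\Psi*k_w(t)$ under $N(t,\sigma^2)$. This proves (C2).

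*Poisson responses.* For $|z|=1$, we have $E_tz^y=\exp\{e^t(z-1)\}$. A continuous functional on $C^1([-B,B])$ that annihilates these functions does so for every complex $z$, by analyticity. Differentiating at $z=1$ shows that it annihilates $e^{jt}$ for all integers $j\ge0$. Polynomials in $e^t$ are dense in $C^1([-B,B])$, so the functional is zero. The Hahn–Banach theorem gives (C2). Applying the same fact to point masses and their first derivatives gives the rest of (C1). ∎
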